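# A Short Proof of Asymptotic Normality for Single-stage Constrained Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment regime chooses a treatment from a patient's characteristics, and it often has to weigh benefit against harm. Ruan (2017) estimates a linear regime by minimizing a kernel-smoothed penalty-barrier criterion, and states that the estimator is asymptotically normal at rate $\sqrt n$. As printed, that theorem is false: the middle matrix of its sandwich covariance is wrong, and a bandwidth condition is missing. We show this by an example and give a short, elementary proof of the corrected theorem, with the same estimator, target and rate. The proof yields an expansion for every bandwidth $h\to0$, and a centered normal limit when $nh^4\to0$. This last condition cannot be weakened. The only probabilistic tools are Markov's inequality, the law of large numbers and the ordinary central limit theorem.

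## 1 Introduction

A treatment that improves one outcome may worsen another. A natural response is to maximize the mean of a primary outcome while bounding the means of the others. Luedtke and van der Laan characterized optimal rules under a resource constraint [8]. Wang et al. showed that, under a risk constraint, the optimal rule is the sign of a Lagrangian combination of treatment contrasts [15]. Feng et al. studied inference for optimal allocations through Hadamard differentiability [1], and Fuentes-Vicente et al. gave a recent nonparametric method for controlling an adverse event [2].

The coefficients of a linear rule usually converge more slowly than $n^{-1/2}$. This is so for the maximum score estimator [7], its smoothed version [5], and the smoothed estimator of a treatment regime [16]. The closest analysis to ours is that of Gao and Xu [3]. They observed that the fluctuation of a maximum score criterion is much smaller when the response is replaced by a regression function that vanishes on the decision boundary. However, their problem is unconstrained, their first stage is nonparametric, and their proofs use empirical process theory.

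Ruan combined least squares, kernel smoothing and a logarithmic barrier [13]. Theorem 2.5 of that paper asserts a centered normal limit at rate $\sqrt n$. Its proof, the only one we know of for this estimator, passes through consistency of density estimators, a triangular-array central limit theorem, and formal limits of the kernel gradient and Hessian. However, in Appendix F and equation (18) of [13], terms known only to be $o_p(1)$ are discarded after multiplication by $\sqrt n$. The printed conclusion is false (Section 3), so what we prove is a corrected version, under regularity conditions made explicit in Section 2.2.

Our proof needs none of those intermediate results and no empirical process theory. It rests on three facts about the vector $M(\theta)=\mathbb E\{X\operatorname{sgn}(X^\top\theta)\}$ and its smoothed sample version $\widehat M$.

1. All values of a regime are affine in $M(\theta)$, and at the optimum the gradient of the criterion with respect to $M$ is parallel to $\theta$.
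2. The map $\widehat M$ is monotone, so pointwise variance bounds control it uniformly.
3. The radial derivative of $\widehat M$ is the difference of two maps of the same kind.

The first fact is a local form of the Lagrangian characterization in [15], and it produces the effect noted in [3]. The second adapts the convexity method of [9, 11] and [12, Theorem 25.7], with geometrically growing neighborhoods as in [6]. The auxiliary kernel behind the third is familiar from bandwidth selection [4]. We finish by completing a square, as in [10, 14]. All of these steps are proved in full below.

## 2 Methodology

### 2.1 The estimator

#### 2.1.1 Data and values

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{-1,1\}$ and outcomes $Y\in\mathbb R^J$. Write $\mathbb P_n$ for the sample average and $|\cdot|$ for the Euclidean norm, and put $\operatorname{sgn}(0)=1$. As in [13],

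$$\mathbb E(Y_j\mid X,A)=Q_j(X,A)=X_0^\top\alpha_j+A\,X_1^\top\beta_j,$$

where $X_0$ and $X_1$ are subvectors of $X$. Let $(\widehat\alpha_j,\widehat\beta_j)$ be the least-squares estimator. We pad coefficient vectors of $X_1$ with zeros, so that $X_1^\top\beta_j=X^\top\beta_j$. Define

$$M(\theta,t)=\mathbb E\{X\operatorname{sgn}(X^\top\theta+t)\},\qquad M(\theta)=M(\theta,0).$$

The $j$th value of the regime $\operatorname{sgn}(x^\top\theta)$ is $V_j(\theta)=m_j+\beta_j^\top M(\theta)$, where $m_j=\mathbb EX_0^\top\alpha_j$.

Throughout, $h=h_n>0$ is any nonrandom sequence tending to zero. For an even probability density $w$, put

$$\widehat M_w(\theta)=\int\mathbb P_n\{X\operatorname{sgn}(X^\top\theta+hz)\}\,w(z)\,dz.$$

Let $k$ and $K$ be the standard normal density and distribution function, and let $\widehat M=\widehat M_k$. Then $\widehat M(\theta)=\mathbb P_n[X\{1-2K(-X^\top\theta/h)\}]$. The value estimator of [13] is therefore $\widehat V_j(\theta)=\widehat m_j+\widehat\beta_j^\top\widehat M(\theta)$, where $\widehat m_j=\mathbb P_nX_0^\top\widehat\alpha_j$.

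#### 2.1.2 The penalty-barrier criterion

Fix $\mu>0$ and bounds $\nu_1,\dots,\nu_{J-1}$. Define

$$F(u)=-m_1-\beta_1^\top u-\mu\sum_{j=2}^J\ln(\nu_{j-1}-m_j-\beta_j^\top u),\qquad \phi(\theta)=F\{M(\theta)\}+\frac{(|\theta|^2-1)^2}{2\mu},$$

with $F=+\infty$ where a logarithm is undefined. Define $\widehat F$ and $\widehat\phi$ in the same way from $\widehat m_j$, $\widehat\beta_j$ and $\widehat M$. These are the criteria (6) and (9) of [13], with each logarithm applied to the positive slack, as in (5) there. We write $\theta^*$ and $\widehat\theta$ for their local minimizers, called $\theta^*_\nu(\mu)$ and $\widehat\theta_\nu(\mu)$ in [13].

### 2.2 Assumptions

Let $W=(X_0^\top,AX_1^\top)^\top$ and $\varepsilon_j=Y_j-Q_j(X,A)$.

- *A1. Moments:* $\mathbb E|X|^2<\infty$, $\mathbb E|W\varepsilon_j|^2<\infty$ for all $j$, and $\mathbb EWW^\top$ is nonsingular.
- *A2. Smoothness:* $\Pr(X^\top\theta^*=0)=0$, and $M(\theta,t)$ is twice continuously differentiable near $(\theta^*,0)$.
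- *A3. Target:* $\theta^*$ is a local minimizer of $\phi$ with $V_j(\theta^*)<\nu_{j-1}$ for $j\ge2$, and $D=\nabla^2\phi(\theta^*)$ is nonsingular, hence positive definite.
- *A4. Estimator:* $\widehat\theta\xrightarrow{p}\theta^*$, and with probability tending to one $\widehat\theta$ minimizes $\widehat\phi$ over a fixed neighborhood of $\theta^*$.

A3 and A4 come from Theorem 2.2, Corollary 2.4 and Theorem 2.5 of [13]. A1 and A2 are not listed there in this form. A1 is the usual condition for asymptotic normality of least squares. A2 replaces the assumed smoothness of the values and the differentiation of Dirac functions in Appendix G.1 of [13]. If $X$ contains an intercept, its smoothness requirement says only that $\mathbb E\{X^\top\beta\operatorname{sgn}(X^\top\theta)\}$ is twice continuously differentiable near $\theta^*$ for every $\beta$. We need no lower bound on $h$, and no moments of order above two.

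### 2.3 The population minimizer

Let $H(\theta)$ be the Jacobian of $M(\theta)$, and set

$$H=H(\theta^*),\qquad \lambda_j=\frac{\mu}{\nu_{j-1}-V_j(\theta^*)},\qquad G=\nabla^2F\{M(\theta^*)\}=\frac1\mu\sum_{j=2}^J\lambda_j^2\beta_j\beta_j^\top.$$

**Lemma 2.1.** *Under A1–A3, $|\theta^*|=1$, $H$ is symmetric, and there is a scalar $c$ such that*

$$\nabla F\{M(\theta^*)\}=-\beta_1+\sum_{j=2}^J\lambda_j\beta_j=-c\,\theta^*,\qquad D=cH+HGH+\frac4\mu\theta^*\theta^{*\top}.$$

The proof is in Appendix A.

### 2.4 Uniform expansion and consistency

Put

$$r_n=n^{-1/2}+h^2,\qquad \xi_n=(\mathbb P_n-\mathbb E)\{X\operatorname{sgn}(X^\top\theta^*)\},\qquad \kappa=\tfrac12\partial_t^2M(\theta^*,0).$$

**Lemma 2.2.** *Assume A1 and A2. Let $w$ be an even probability density with finite variance $\sigma_w^2$, and define $R_n$ by*

$$\widehat M_w(\theta^*+\delta)=M(\theta^*+\delta)+\xi_n+\sigma_w^2h^2\kappa+R_n(\delta).$$

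*Then, for some $\rho>0$,*

$$\sup_{|\delta|\le\rho}\frac{|R_n(\delta)|}{r_n+|\delta|}\xrightarrow{p}0.$$

The next corollary is not used in the proof of the theorem. It shows that A4 can always be met.

**Corollary 2.3.** *Under A1–A3, any measurable minimizer of $\widehat\phi$ over a sufficiently small fixed closed ball centered at $\theta^*$ satisfies A4.*

Both proofs are in Appendix B.

### 2.5 Asymptotic normality of $\widehat\theta$

The influence function of least squares is $(\dot\alpha_j^\top,\dot\beta_j^\top)^\top=(\mathbb EWW^\top)^{-1}W\varepsilon_j$. Pad $\dot\beta_j$ with zeros, and define

$$\dot V_j=Q_j\{X,\operatorname{sgn}(X^\top\theta^*)\}-V_j(\theta^*)+(\mathbb EX_0)^\top\dot\alpha_j+M(\theta^*)^\top\dot\beta_j,$$

$$\psi=-\dot\beta_1+\sum_{j=2}^J\Big(\lambda_j\dot\beta_j+\frac{\lambda_j^2}{\mu}\beta_j\dot V_j\Big).$$

Under A1, $\psi$ has mean zero and finite variance.

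**Theorem 2.4.** *Assume A1–A4, and let $b=-D^{-1}(HG+2cI)\kappa$. For every bandwidth sequence $h\to0$,*

$$\widehat\theta-\theta^*=-D^{-1}H\,\mathbb P_n\psi+h^2b+o_p(n^{-1/2}+h^2).\tag{1}$$

*In particular, if $nh^4\to0$, then*

$$\sqrt n\,(\widehat\theta-\theta^*)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=D^{-1}CD^{-1},\qquad C=H\,\mathbb E(\psi\psi^\top)H.$$

The proof is in Appendix C. The matrix $D$ is the $D^*$ of [13], while $C$ replaces its $C^*$.

## 3 A counterexample to the printed statement

### 3.1 Design

Let $U,T,\varepsilon_1,\varepsilon_2$ be independent standard normal variables, and let $A$ be an independent uniform sign. Take $X=X_0=X_1=(U,T)^\top$, $J=2$ and $\nu_1=\mu$. For $\eta\in\{0,1\}$, let

$$Y_1=A(U+\eta T)+\varepsilon_1,\qquad Y_2=\eta AT+\varepsilon_2.$$

With $\gamma=\sqrt{2/\pi}$, we have $M(\theta,t)=\gamma\exp\{-t^2/(2|\theta|^2)\}\,\theta/|\theta|$. In polar coordinates $(r,\omega)$,

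$$\phi=-\gamma(\cos\omega+\eta\sin\omega)-\mu\ln(\mu-\eta\gamma\sin\omega)+\frac{(r^2-1)^2}{2\mu}.$$

Thus $\theta^*=(1,0)^\top$ is stationary, with $D=\operatorname{diag}(4/\mu,\ \gamma+\eta^2\gamma^2/\mu)$, and A1–A3 hold. Take $\widehat\theta$ from Corollary 2.3. The hypotheses of Theorem 2.5 of [13] also hold, because the moments it requires are finite and $\widehat\theta$ and $\widehat\beta_j$ are consistent.

### 3.2 Summary of results

Here $\lambda_2=c=1$, $H=\operatorname{diag}(0,\gamma)$, $G=\operatorname{diag}(0,\eta^2/\mu)$ and $\kappa=-\gamma\theta^*/2$. The second coordinate of $\psi$ is

$$AT(\varepsilon_2-\varepsilon_1)+\frac{\eta^2}{\mu}T\operatorname{sgn}(U)+\frac{\eta\gamma}{\mu}AU\varepsilon_2,$$

a sum of three uncorrelated terms. Hence

$$\Sigma=\operatorname{diag}\Big(0,\ \frac{2\mu^2+\eta^4+\eta^2\gamma^2}{(\mu+\eta^2\gamma)^2}\Big)\ne0,\qquad b=\frac{\mu\gamma}{4}\theta^*.$$

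*The covariance must change.* The statement in [13] defines $C^*$ as the covariance of $-\nabla V_1(\theta^*)$. This vector is nonrandom, so $C^*=0$. Appendix G of [13] instead treats $C^*$ as the limiting covariance of

$$\Gamma_n=2(X^\top\beta_1)\,h^{-1}k(U/h)\,X.$$

If $\eta=0$, then $\Gamma_n=2(U/h)k(U/h)X$ tends to zero in mean square by dominated convergence, so again $C^*=0$. If $\eta=1$, the second coordinate of $\Gamma_n$ has mean tending to $\gamma$ and second moment at least $12h^{-1}\int k(z)^2k(hz)\,dz\to\infty$. Neither reading gives the true covariance, which is finite and nonzero.

*The condition $nh^4\to0$ is needed.* By (1), the first coordinate of $\widehat\theta-\theta^*$ is $\mu\gamma h^2/4+o_p(r_n)$. Suppose $nh^4\not\to0$. Then, along a subsequence, $\sqrt n$ times this coordinate exceeds a positive constant with probability tending to one. This excludes a centered normal limit with any covariance.

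## 4 Conclusion

The estimator of [13] is asymptotically normal at rate $\sqrt n$, for any number of constraints and any fixed barrier parameter, provided $nh^4\to0$. Its variance comes from the regression coefficients and the estimated slacks of the constraints. To first order, smoothing contributes only a bias of order $h^2$. The argument uses the fact that the treatment contrasts are linear in the covariates available to the rule. We make no claim outside that model, or for $\mu$ tending to zero with $n$.

## A Proof of Lemma 2.1

*Proof.* The vector $M(\theta)$ is a subgradient of the convex function $\theta\mapsto\mathbb E|X^\top\theta|$. It is continuous near $\theta^*$, so it is the gradient there, and $H(\theta)$ is symmetric and positive semidefinite. Since $M(s\theta)=M(\theta)$ for $s>0$, we also have $H(\theta)\theta=0$.

The gradient

$$\nabla\phi(\theta)=H(\theta)\nabla F\{M(\theta)\}+\frac2\mu(|\theta|^2-1)\theta$$

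vanishes at $\theta^*$, and $\theta^*\ne0$ by A2. Taking the inner product with $\theta^*$ gives $|\theta^*|=1$. Write $\nabla F\{M(\theta^*)\}=y-c\theta^*$ with $y^\top\theta^*=0$. Stationarity then gives $Hy=0$.

Let $D_0=cH+HGH+(4/\mu)\theta^*\theta^{*\top}$. Using $H(\theta^*+\delta)\theta^*=-H(\theta^*+\delta)\delta$, we obtain

$$\nabla\phi(\theta^*+\delta)=H(\theta^*+\delta)y+D_0\delta+o(|\delta|).\tag{2}$$

Now $y^\top D_0=0$. Also, $y^\top H(\theta^*+\delta)y$ is nonnegative, differentiable and zero at $\delta=0$, so it is $o(|\delta|)$. Multiplying (2) by $y^\top$ therefore gives $y^\top D=0$. Since $D$ is nonsingular, $y=0$, and (2) gives $D=D_0$. ∎

## B Proofs of Lemma 2.2 and Corollary 2.3

*Proof of Lemma 2.2.* Choose $\rho$ so that $M$ is twice continuously differentiable on a neighborhood of $\{|\theta-\theta^*|\le6\rho,\ |t|\le\rho\}$. Let $\Lambda$ be a Lipschitz constant for $M(\theta)$ on $|\theta-\theta^*|\le6\rho$.

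*Pointwise bound.* With $\theta=\theta^*+\delta$ and $|\delta|\le6\rho$,

$$\begin{aligned}R_n(\delta)={}&(\mathbb P_n-\mathbb E)\Big[X\int\{\operatorname{sgn}(X^\top\theta+hz)-\operatorname{sgn}(X^\top\theta^*)\}\,w(z)\,dz\Big]\\&+\int\{M(\theta,hz)-M(\theta,0)-hz\,\partial_tM(\theta,0)-h^2z^2\kappa\}\,w(z)\,dz.\end{aligned}$$

The first term has second moment at most $4\mathbb E|X|^2/n$. If $\delta\to0$, this moment is $o(1/n)$ by dominated convergence, because $X^\top\theta^*\ne0$ almost surely.

In the second term, the expression in braces is bounded by a constant times $h^2z^2$. This follows from Taylor's theorem when $|hz|\le\rho$, and from $|M|\le\mathbb E|X|$ otherwise. If $\delta\to0$, the expression is $o(h^2)$ for each $z$, so its integral is $o(h^2)$.

Thus, for a constant $L$,

$$\mathbb E|R_n(\delta)|\le Lr_n\ \text{ for }|\delta|\le6\rho,\qquad \mathbb E|R_n(\delta_n)|=o(r_n)\ \text{ for nonrandom }\delta_n\to0.\tag{3}$$

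*Uniform bound.* Since $\operatorname{sgn}$ is nondecreasing, $d^\top\{\widehat M_w(\theta+d)-\widehat M_w(\theta)\}\ge0$ for all $\theta$ and $d$. Hence, when $|\delta|$ and $|\delta+d|$ are at most $6\rho$,

$$d^\top R_n(\delta)\le d^\top R_n(\delta+d)+\Lambda|d|^2.\tag{4}$$

Fix $\epsilon\in(0,1)$, and let $\mathcal U$ be a finite subset of the ball $\{|u|\le3\}$ that comes within $\epsilon$ of each of its points. Put $s_i=2^ir_n$ for $i\ge0$, and take $n$ so large that $r_n\le\rho$.

Given $|\delta|\le\rho$, let $s$ be the smallest $s_i$ with $s_i\ge|\delta|$. Then $s\le2\rho$ and $s\le2(r_n+|\delta|)$. Choose a unit vector $e$ with $e^\top R_n(\delta)=|R_n(\delta)|$. Then choose $u\in\mathcal U$ within $\epsilon$ of $\delta/s+2\epsilon e$. The vector $d=su-\delta$ lies within $\epsilon s$ of $2\epsilon se$, so

$$|d|\le3\epsilon s,\qquad d^\top R_n(\delta)\ge\epsilon s|R_n(\delta)|.$$

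By (4), $|R_n(\delta)|\le3|R_n(su)|+9\Lambda\epsilon s$. Therefore

$$\sup_{|\delta|\le\rho}\frac{|R_n(\delta)|}{r_n+|\delta|}\le18\Lambda\epsilon+6\sum_{u\in\mathcal U}\ \sum_{i:\,s_i\le2\rho}2^{-i}\,\frac{|R_n(s_iu)|}{r_n}.$$

By (3), each summand has expectation at most $L2^{-i}$, and this expectation tends to zero for fixed $i$ and $u$. So the double sum tends to zero in mean, and hence in probability. Since $\epsilon$ is arbitrary, the lemma follows. ∎

*Proof of Corollary 2.3.* By A3, on a small closed ball the slacks are bounded away from zero and $\theta^*$ is the unique minimizer of the continuous function $\phi$. Lemma 2.2 and consistency of least squares give $\sup|\widehat\phi-\phi|\xrightarrow{p}0$ on this ball. Since $\phi(\widehat\theta)-\phi(\theta^*)\le2\sup|\widehat\phi-\phi|$, compactness gives $\widehat\theta\xrightarrow{p}\theta^*$. ∎

## C Proof of Theorem 2.4

Let $\delta=\delta_n$ be any random sequence with $\delta\xrightarrow{p}0$, and put $q_n=r_n+|\delta|$. We write $o_p(q_n)$ for $q_n\,o_p(1)$. The aim is a quadratic expansion of $\widehat\phi(\theta^*+\delta)$ with error $o_p(q_n^2)$.

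### C.1 Related expansions

*The increment of $\widehat M$.* For $s\in[0,1]$, put $\theta_s=\theta^*+s\delta$ and $\Delta_s=\widehat M(\theta_s)-\widehat M(\theta^*)$. By Lemma 2.2, uniformly in $s$,

$$\Delta_s=sH\delta+o_p(q_n).\tag{5}$$

We need the component of $\Delta_1$ along $\theta^*$ to one higher order. The Jacobian of $\widehat M$ is the symmetric matrix $\widehat H(\theta)=2h^{-1}\mathbb P_n\{XX^\top k(X^\top\theta/h)\}$. The function $\tilde k(z)=z^2k(z)$ is an even probability density with variance $3$, and $k-\tilde k$ is the derivative of $zk(z)$. Therefore

$$2xk(x)=\int_{-x}^x(k-\tilde k)(z)\,dz=\int\operatorname{sgn}(x+z)\,(k-\tilde k)(z)\,dz.$$

Put $x=X^\top\theta_s/h$, multiply by $X$ and average. Lemma 2.2, applied to both kernels, gives uniformly in $s$

$$\widehat H(\theta_s)\theta_s=\widehat M_k(\theta_s)-\widehat M_{\tilde k}(\theta_s)=-2h^2\kappa+o_p(q_n).$$

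Together with (5), this yields

$$\frac{d}{ds}(\theta_s^\top\Delta_s)=\delta^\top\Delta_s+\delta^\top\widehat H(\theta_s)\theta_s=s\,\delta^\top H\delta-2h^2\kappa^\top\delta+o_p(q_n^2).$$

Integrate over $[0,1]$ and subtract $\delta^\top\Delta_1=\delta^\top H\delta+o_p(q_n^2)$ to get

$$\theta^{*\top}\Delta_1=-\tfrac12\delta^\top H\delta-2h^2\kappa^\top\delta+o_p(q_n^2).\tag{6}$$

*The gradient of $\widehat F$.* By A1, the least-squares error $(\mathbb P_nWW^\top)^{-1}\mathbb P_nW\varepsilon_j$ equals $\mathbb P_n(\dot\alpha_j^\top,\dot\beta_j^\top)^\top+o_p(n^{-1/2})$. Lemma 2.2 at $\delta=0$ then gives

$$\widehat V_j(\theta^*)-V_j(\theta^*)=\mathbb P_n\dot V_j+h^2\beta_j^\top\kappa+o_p(r_n).$$

A first-order Taylor expansion and Lemma 2.1 now show that

$$\widehat g:=\nabla\widehat F\{\widehat M(\theta^*)\}=-\widehat\beta_1+\sum_{j=2}^J\frac{\mu\,\widehat\beta_j}{\nu_{j-1}-\widehat V_j(\theta^*)}=-c\theta^*+\mathbb P_n\psi+h^2G\kappa+o_p(r_n).\tag{7}$$

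### C.2 Proof

*Proof.* Both $\widehat M(\theta^*)$ and $\widehat M(\theta^*+\delta)$ converge in probability to $M(\theta^*)$. On the segment joining them, $\widehat F$ is therefore finite with probability tending to one, and $\nabla^2\widehat F=G+o_p(1)$ uniformly. Since $|\theta^*|=1$, Taylor's theorem gives

$$\widehat\phi(\theta^*+\delta)-\widehat\phi(\theta^*)=\widehat g^\top\Delta_1+\tfrac12\Delta_1^\top G\Delta_1+\frac2\mu(\theta^{*\top}\delta)^2+o_p(q_n^2).$$

Substitute (7), using (6) for the term $-c\theta^{*\top}\Delta_1$ and (5) for the others. With the formula for $D$ in Lemma 2.1, we obtain

$$\widehat\phi(\theta^*+\delta)-\widehat\phi(\theta^*)=Z_n^\top\delta+\tfrac12\delta^\top D\delta+o_p(q_n^2),\tag{8}$$

where $Z_n=H\,\mathbb P_n\psi+h^2(HG+2cI)\kappa=O_p(r_n)$.

Apply (8) to $\widehat\delta=\widehat\theta-\theta^*$ and to $\tilde\delta=-D^{-1}Z_n$, both of which tend to zero in probability, and subtract. By A4, with probability tending to one,

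$$0\ge\widehat\phi(\widehat\theta)-\widehat\phi(\theta^*+\tilde\delta)=\tfrac12(\widehat\delta-\tilde\delta)^\top D(\widehat\delta-\tilde\delta)+o_p\big(r_n^2+|\widehat\delta-\tilde\delta|^2\big).$$

Since $D$ is positive definite, $\widehat\delta-\tilde\delta=o_p(r_n)$, which is (1).

If $nh^4\to0$, then (1) becomes $\sqrt n(\widehat\theta-\theta^*)=-D^{-1}H\sqrt n\,\mathbb P_n\psi+o_p(1)$. The central limit theorem for $\psi$ completes the proof. ∎
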